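# The Minimum Ensemble Size of the Kushner-Stratonovich Monte Carlo Filter and its Exponential Advantage over Weighted Particles

Claude

*Autonomous unpublished manuscript*

**Abstract:** The long-time tracking error of the additive Kushner-Stratonovich (KS) Monte Carlo filter is determined, up to constants, for every ensemble size $N\ge2$ and dimension $n$. For a fully observed diffusion with Lipschitz drift, additive noise and low measurement noise, the mean square error exceeds the optimal one by a factor of order $\sqrt{\max(1,n/N)}$. Two particles therefore suffice in any dimension, without inflation or localization, and no gain of the same rank achieves a better order. For the bootstrap filter with multinomial resampling at arbitrary stopping times, the factor is at least of order $\sqrt{n/\log N}$. A single-draw resampling rule attains this order for a Brownian signal. A weighted ensemble must thus be exponentially larger than an additive one of the same accuracy. The minimum ensemble size for unstable linear signals is also found, and the two-particle result is extended to partially observed systems, including mechanical systems with displacement measurements only.

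## 1. Introduction

A Monte Carlo filter follows a hidden dynamical state by simulating $N$ copies of a model. For a large system, the affordable $N$ is far below the number of unknowns. On a filtered probability space, let the process and the observation obey the Ito stochastic differential equations (SDEs)

$$dX_t=b(X_t,t)\,dt+f(X_t,t)\,dB_t,\tag{1.1}$$

$$dY_t=HX_t\,dt+\varepsilon\,dW_t.\tag{1.2}$$

Here $X_t\in\mathbb R^n$, the matrix $H$ selects the first $q$ coordinates, and $B,W$ are independent standard Brownian motions. The coefficients are measurable, locally bounded and Lipschitz in $x$ uniformly in $t$. The Lipschitz constant of $b$ is denoted by $L$. The process may be unstable.

The bootstrap filter [1] brings in the data by weighting and resampling the particles. Sarkar, Chowdhury, Venugopal, Vasu and Roy [2] proposed instead an iterated additive update, with a gain read off from the KS equation. They reported that it works where weighted filters degenerate, notably at low measurement noise. Having noted that $N=1$ gives a zero gain, and having tracked a target with $N=5$, they asked for the smallest workable ensemble. This leaves two questions: how few particles does an additive filter need, and how much does it gain over weights?

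Existing accuracy theorems for additive filters rely on a gain of large rank. Kelly, Law and Stuart [3] add a multiple of the identity to the sample covariance. De Wiljes, Reich and Stannat [4] treat full observations and low noise without inflation, but require $N>n$. Sanz-Alonso and Waniorek [5] allow partial observations, with inflation and $N\ge6q$. Other results use localization [6, 7], a low effective dimension [8], or large ensembles in linear models [9, 10]. For static optimization, randomization has recently been used to let a small ensemble leave its initial span [11]. A filter must in addition keep pace with a moving and possibly unstable signal.

For weighted filters, the classical collapse results [12, 13] concern a single Bayesian update. They do not settle what frequent resampling can achieve, and splitting an update into small steps does remove the exponential cost for some static samplers [14]. Surace, Kutschireiter and Pfister [15] studied the dynamic question heuristically and numerically. They found that the required $N$ grows exponentially with $n$ for the bootstrap filter and linearly for an additive one. Taghvaei and Mehta [16] proved a separation for a simplified static problem, comparing importance sampling with an additive ensemble of size $O(n^2)$.

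The present work answers both questions in continuous time. At low noise, and for $2\le N\le n$, the additive filter loses a factor of order $\sqrt{n/N}$ against the optimal filter. The bootstrap filter loses at least a factor of order $\sqrt{n/\log N}$, however its resampling times are chosen. These statements concern the tracking error. No claim is made that a small ensemble represents the conditional distribution, and the error theorem of [2] is not used.

Section 2 defines the filters and states four theorems. Section 3 applies them to three examples, and Section 4 discusses their scope. The proofs are in Appendices I–IV.

## 2. Methodology

*The additive filter*

Let $N\ge2$, let $B^1,\dots,B^N$ be further independent Brownian motions, and put

$$\bar X=\frac1N\sum_jX^j,\qquad G=\frac1N\sum_j(X^j-\bar X)(HX^j-H\bar X)^T .$$

The particles evolve by

$$dX^j=b(X^j,t)\,dt+g(X^j,t)\,dB^j+\frac{\gamma}{\varepsilon^2}\,G\Big(dY-H\big[\lambda X^j+(1-\lambda)\bar X\big]dt\Big),\tag{2.1}$$

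where $\gamma\ge1$ and $\frac12\le\lambda\le1$. The estimate is $\hat X=\bar X$. We take $g=f$ except in Theorem 4.

The KS filter is the case $\lambda=1$. For a linear sensor, one inner iteration of [2] changes the gain only by $O(\Delta t)$. To leading order, the iterations and their annealing parameters therefore combine into the scalar $\gamma$. We take (2.1) as the definition of the filter and do not analyse its time discretization. The case $\lambda=\frac12$ covers the ensemble Kalman-Bucy filter [17] and the constant-gain feedback particle filter [18] used in [15].

For the bounded $g$ considered below, (2.1) has a unique global solution. Indeed, the gain term decreases $\sum_j|X^j-\bar X|^2$, so this quantity cannot explode, and the coefficients grow linearly while it stays bounded.

*The weighted filter*

Between resamplings, the particles of the bootstrap filter follow (1.1) with independent noises $B^j$. Their normalized weights are

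$$w^j_t\propto\exp\Big(\varepsilon^{-2}\int HX^j\cdot dY-\tfrac12\varepsilon^{-2}\int|HX^j|^2ds\Big),$$

with the integrals running from the last resampling, or from time zero. The estimate is $\hat X=\sum_jw^jX^j$.

At a resampling, $N$ particles are drawn independently according to the weights. In *multinomial* resampling, these draws form the new ensemble. In *single-draw* resampling, all new particles copy the first draw. A *resampling rule* is any strictly increasing sequence of stopping times tending to infinity, with one of the two types chosen before each draw. Periodic rules and rules triggered by the effective sample size are included. The rule may even consult the true state.

*Error bounds*

Initial values are deterministic and arbitrary. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm. Theorems 1–3 assume

$$q=n,\qquad \sigma^2I\le ff^T\le\Lambda\sigma^2I .\tag{2.2}$$

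Define

$$\ell=\frac{\varepsilon L}{\sigma},\qquad \mathcal E_t=\frac{E|X_t-\hat X_t|^2}{n\sigma\varepsilon}.$$

For $b=0$ and $f=\sigma I$, the optimal filter has $\mathcal E_t\to1$. Unless otherwise stated, $c\in(0,1]$ and $C$ denote constants depending only on $\Lambda$ and $\gamma$. Their values may change from line to line.

***Theorem 1*** *(the additive filter).* Assume (2.2). Let $A(t)$ be matrices with $\|A(t)\|\le L$, and let $L_1$ be a Lipschitz constant of $b(x,t)-A(t)x$. Put $\ell_1=\varepsilon L_1/\sigma$ and $m=\min(N,n)$. There are $c,C$ such that, whenever

$$\ell\sqrt{n/m}+\ell_1^2\,m\le c,\tag{2.3}$$

the filter (2.1) satisfies

$$\limsup_{t\to\infty}\mathcal E_t\le C\sqrt{n/m}.$$

One may always take $A=0$. Hence $\ell\sqrt n\le c/2$ suffices for every Lipschitz drift and every $N\ge2$. For an affine drift, $\ell_1=0$.

***Theorem 2*** *(sharpness).* Assume (2.2).

(a) Suppose that $f$ does not depend on $x$. Consider any filter whose internal state solves a non-explosive SDE

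$$dZ=\mathsf a(Z,t)\,dt+\mathsf b(Z,t)\,dB'+\mathsf K(Z,t)\,dY$$

with locally Lipschitz coefficients, an independent Brownian motion $B'$, and $\operatorname{rank}\mathsf K\le r$, where $r\ge1$. Let $\hat X_t$ be any measurable function of $(Z_s)_{s\le t}$. Then

$$\liminf_{t\to\infty}\mathcal E_t\ge\frac1{5\big(\ell+\sqrt{r/n}\big)}.$$

(b) Let $b(x)=Lx$, $f=\sigma I$ and $\ell\le1$. If $N\le\ell^2n/(9\gamma)$, the filter (2.1) diverges:

$$\liminf_{t\to\infty}t^{-1}\log\mathcal E_t\ge 8L/9 .$$

The filter (2.1) has $r\le m$. Under (2.3), part (a) therefore matches Theorem 1 with the lower bound $\frac1{10}\sqrt{n/m}$.

***Theorem 3*** *(the weighted filter).* Assume (2.2).

(a) For each $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$, depending only on $\delta$ and $\Lambda$, with the following property. If $(1+\ell)\sqrt{(\log N)/n}\le c_\delta$, then for every resampling rule

$$\liminf_{T\to\infty}\frac1T\int_0^T\mathcal E_t\,dt\ \ge\ \frac{1-\delta}{\ell+C_\delta\sqrt{(\log N)/n}}.$$

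(b) Let $b=0$, $f=\sigma I$ and $\log N\le cn$. Single-draw resampling with period $(\varepsilon/\sigma)\sqrt{(\log N)/n}$ gives

$$\limsup_{T\to\infty}\frac1T\int_0^T\mathcal E_t\,dt\le C\sqrt{n/\log N}.$$

For partial observations, write $x=(u,z)$ with $u=Hx\in\mathbb R^q$ and $q<n$. Let $b_z,f_z$ be the rows of $b,f$ belonging to $z$.

***Theorem 4*** *(two particles and partial observations).* Suppose that $|Hf|^2\le\Lambda\sigma^2q$ with $\Lambda\ge1$, that $|f_z|\le\nu$, and that for some $\mu>0$

$$(z-z')\cdot\big(b_z(u,z,t)-b_z(u,z',t)\big)\le-\mu|z-z'|^2.\tag{2.4}$$

Run (2.1) with $N=2$ and $g=\sigma H^T$. If $\varepsilon L^2\sqrt q\le c\,\sigma\mu$, then

$$\limsup_{t\to\infty}E|X_t-\bar X_t|^2\le C\Big(\frac{L^2}{\mu^2}\,\sigma\varepsilon\,q^{3/2}+\frac{\nu^2}{\mu}\Big).$$

The state dimension does not enter this bound. Condition (2.4) is a quantitative form of the synchronization condition of [19].

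*Ideas behind the proofs*

A small ensemble corrects few directions at any instant, but the particle noise keeps turning those directions. Theorem 1 measures this effect through the Ito correction of a regularized Mahalanobis norm. Such norms were used in [8] for filters with inflated covariances. Here the regularization appears only in the proof. Theorem 2(a) adapts the information bound of Bobrovsky and Zakai [20] to a gain of limited rank.

Theorem 3(a) limits the speed at which selection can move a line of descent, a question also studied in population genetics [21]. The main step applies the usual unbiasedness of particle systems [22] separately within each family of recent relatives. The resulting bound does not depend on the number of resamplings. Part (b) uses the $\sqrt{\log N}$ progress per step familiar from evolution strategies [23].

## 3. Illustrations

### 3.1 Example 1: The Smallest Workable Ensemble

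Let $f=\sigma I$ and $\ell\le c$. Let $N^*$ be the least $N\ge2$ for which the error of (2.1) stays bounded for all drifts $b(x)=Ax$ with $\|A\|\le L$. Theorems 1 and 2(b) give

$$N^*\asymp1+n\,(\varepsilon L/\sigma)^2,$$

where $\asymp$ denotes equality up to constant factors. Once $\varepsilon L\sqrt n/\sigma$ is small, $N^*=2$ exactly, even if all $n$ directions are unstable.

Now take any Lipschitz drift with $\ell\sqrt n\le c/2$, and ask for a long-time error $\mathcal E\le K$, where $C\le K\le c\sqrt n$. By Theorems 1 and 2(a), the least additive ensemble that achieves this has size of order $n/K^2$. By Theorem 3(a), the bootstrap filter needs $N\ge\exp(cn/K^2)$.

### 3.2 Example 2: An Ornstein-Uhlenbeck Benchmark

Let $b(x)=-Lx$ and $f=\sigma I$. A single particle that ignores the data has long-time error $\sigma^2/L$ per coordinate, that is, $\mathcal E=1/\ell$. Theorem 3(a) needs no smallness of $\ell$. It shows that, when $\log N=o(n)$, the bootstrap filter is asymptotically no better than this blind particle.

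The test model of [15] has $L=1$, $\sigma^2=2$ and $\varepsilon=\frac12$. Any fixed error target below $2$ per coordinate therefore requires exponentially many particles. This proves the exponential growth observed there, for every resampling rule defined in Section 2.

### 3.3 Example 3: Mechanical Systems with Displacement Measurements

Consider a structure with $q$ degrees of freedom,

$$dx=v\,dt,\qquad dv=F(x,v,t)\,dt+f_0\,dB,\qquad dY=x\,dt+\varepsilon\,dW,$$

where $F$ has Lipschitz constant $L_F$ and $|f_0|^2\le\sigma_0^2q$. This covers state estimation for the oscillator and shear frame of [2], with known parameters and the polynomial forces truncated.

Put $\tilde\varepsilon=\varepsilon\sqrt q$ and $\omega=(\sigma_0/\tilde\varepsilon)^{1/2}$, and suppose that $\omega\ge\max(1,2L_F)$. As for high-gain observers [24], introduce $u=x$ and $z=v/\omega-x$. The drift becomes

$$\big(\omega(u+z),\ F/\omega-\omega(u+z)\big).$$

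Theorem 4 applies with $L=3\omega$, $\mu=\omega/2$, $\nu^2=\sigma_0^2q/\omega^2$ and $\sigma=18\omega\tilde\varepsilon/c$. In the original variables, the filter is (2.1) with two particles, each driven by $\sigma\,dB^j$ in displacement and $\omega\sigma\,dB^j$ in velocity. Both terms in the bound of Theorem 4 are of order $q\omega\tilde\varepsilon^2$, so

$$\limsup_{t\to\infty}\frac{E|x-\bar x|^2}{q}\le C\sigma_0^{1/2}\tilde\varepsilon^{3/2},\qquad \limsup_{t\to\infty}\frac{E|v-\bar v|^2}{q}\le C\sigma_0^{3/2}\tilde\varepsilon^{1/2}.$$

For $F=0$ and $f_0=\sigma_0I$, the Kalman-Bucy variances are $\sqrt2\,\sigma_0^{1/2}\varepsilon^{3/2}$ and $\sqrt2\,\sigma_0^{3/2}\varepsilon^{1/2}$. Two particles thus attain the optimal powers of $\varepsilon$, including for the unmeasured velocities.

## 4. Conclusions

At low measurement noise, the minimum ensemble size asked for in [2] is two. Further particles reduce the error like $N^{-1/2}$ until $N$ reaches the dimension. With weights, the corresponding improvement is at best like $(\log N)^{-1/2}$.

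The results are for continuous time and linear sensors. The nonlinear part of the drift is restricted by the second term of (2.3), whose necessity has not been established. Theorem 3 does not cover residual or systematic resampling, guided proposals, or localized particle filters. Theorem 4 requires contracting hidden dynamics, so it does not cover the identification of static parameters.

## Appendix I

**Proof of Theorem 1**

In all appendices, time is measured in units of $\varepsilon/\sigma$, the state in units of $\sqrt{\sigma\varepsilon}$, and $Y$ in units of $\varepsilon^{3/2}\sigma^{-1/2}$. The equations keep their form, with $\varepsilon=\sigma=1$ and with $L,L_1$ replaced by $\ell,\ell_1$.

For later use, Lemmas 1 and 2 allow $q\le n$. They assume only that $I\le(Hg)(Hg)^T\le\Lambda I$ and $|Hf|^2\le\Lambda q$. Set

$$e=H(X-\bar X),\quad \xi^j=H(X^j-\bar X),\quad P=\frac1N\sum_j\xi^j\xi^{jT},\quad S=\operatorname{tr}P,$$

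$$m=\min(N,q),\quad k^2=\frac{192\Lambda^3q}{m},\quad \theta=\frac1{16\Lambda kq},\quad s=\frac S{mk},\quad J=1+\theta S .$$

Since $\operatorname{rank}P\le m$, we have $\operatorname{tr}P^2\ge S^2/m$. Hence

$$1\le J\le1+s,\qquad \operatorname{tr}P^2\ge qs^2,\qquad \theta\operatorname{tr}P^2\ge12\Lambda^2s^2/k.\tag{A1}$$

Let $R=(kI+P)^{-1}$, $w=Re$, $U=e^TRe$ and $V=|e|^2+kU$. Diagonalizing $P$ gives

$$k|w|\le|e|,\qquad |Pw|\le|e|,\qquad w^TPw\le\frac{|e|^2}{4k},\qquad |e|^2\le V\le2|e|^2.\tag{A2}$$

Write the generator of $(X,X^1,\dots,X^N)$ as $\mathcal L=\mathcal L_0+\mathcal L_b$, where $\mathcal L_b$ collects the terms containing $b$.

*Lemma 1:*

$$\mathcal L_0V\le\Big(-\frac12+2\Lambda s\Big)\frac{|e|^2}k-k^2w^TPw+2\gamma^2\operatorname{tr}P^2+4\Lambda q .$$

*Proof:* The drift of the gain term moves $e$ with velocity $-\gamma Pe$ and $P$ with velocity $-2\lambda\gamma P^2$. It contributes $-2\gamma e^TPe$ to $\mathcal L_0|e|^2$. Its contribution to $\mathcal L_0U$ is

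$$-2\gamma w^TP(kI+P)w+2\lambda\gamma w^TP^2w\le-2k\,w^TPw .$$

The noises $B$ and $W$ move $e$ but not $P$. They contribute at most $2(\gamma^2\operatorname{tr}P^2+\Lambda q)$ to $\mathcal L_0V$.

For the particle noise, shift $HX^j$ by $hv$. Then $e$ becomes $e-hv/N$, and $P$ becomes

$$P+\frac hN\big(v\xi^{jT}+\xi^jv^T\big)+h^2\,\frac{N-1}{N^2}\,vv^T .$$

Expanding the resolvent, the coefficient of $h^2$ in $U$ is

$$\frac1{N^2}\Big\{\big|R^{1/2}\big[(1+\xi^j\cdot w)v+(v\cdot w)\xi^j\big]\big|^2-(N-1)(v\cdot w)^2\Big\}.$$

The Ito term is the sum of this expression over $j$ and over the columns $v$ of $Hg(X^j,t)$. Use $|a+a'|^2\le2|a|^2+2|a'|^2$, together with

$$\sum_j(1+\xi^j\cdot w)^2=N(1+w^TPw),\qquad \sum_j\xi^{jT}R\xi^j\le NS/k .$$

The contribution of the particle noise to $\mathcal L_0(kU)$ is then at most

$$-\frac k2|w|^2+2\Lambda s\,k|w|^2+\frac{2\Lambda q}N\,(1+w^TPw).$$

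Its contribution to $\mathcal L_0|e|^2$ is at most $\Lambda q/N$.

For $p\ge0$, convexity gives $\frac k{2(k+p)^2}\ge\frac1{2k}-\frac p{k^2}$. Applied to the eigenvalues of $P$, this yields

$$2\gamma e^TPe+\frac k2|w|^2\ge\frac{|e|^2}{2k}.$$

This inequality supplies dissipation in all directions, including the null space of the gain. Adding the contributions, and using (A2) and $2\Lambda q/N\le k^2$, proves the lemma. □

The coefficient in Lemma 1 has the wrong sign when the spread is large. To correct this, define

$$\Psi=VJ+\frac{2\gamma}\theta J^2,\qquad F=|e|^2+kqJ .$$

Then

$$JF\le\Psi\le CJF,\qquad 1+S\le CF,\qquad \max(J^2,Js)\le2(1+s^2).\tag{A3}$$

*Lemma 2:*

$$\mathcal L_0\Psi\le-\frac{1+s^2}{8k}\,F-k^2J\,w^TPw+Cq .$$

*Proof:* We have $\mathcal L_0S\le-\gamma\operatorname{tr}P^2+\Lambda q$. By (A1) and (A2),

$$V\mathcal L_0J\le\Big(\frac18-12\Lambda^2s^2\Big)\frac{|e|^2}k,\qquad J\Big(-\frac12+2\Lambda s\Big)\le-\frac38+10\Lambda^2s^2 .$$

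The gradients with respect to $HX^j$ are

$$\nabla_jV=-\frac2N\big[e+k(1+\xi^j\cdot w)w\big],\qquad \nabla_jS=\frac2N\,\xi^j .$$

By the Cauchy-Schwarz inequality, the covariation rate of $V$ and $J$ is at most

$$\frac{4\Lambda\theta}N\sqrt S\,|e|\Big(2+\sqrt{w^TPw}\Big)\le\frac18\sqrt{\frac sk}\,|e|\Big(2+\frac{|e|}{2\sqrt k}\Big)\le\frac18+\Big(\frac18+s^2\Big)\frac{|e|^2}k .$$

Combining these estimates with Lemma 1 gives

$$\mathcal L_0(VJ)\le-\Big(\frac18+s^2\Big)\frac{|e|^2}k-k^2J\,w^TPw+J\big(2\gamma^2\operatorname{tr}P^2+5\Lambda q\big).$$

The quadratic variation rate of $S$ is at most $2\Lambda S$, so

$$\mathcal L_0J^2\le2\theta J\big(-\gamma\operatorname{tr}P^2+2\Lambda q\big).$$

The terms of $\mathcal L_0\Psi$ not involving $e$ are therefore bounded by $qJ(13\gamma\Lambda-2s^2)$. Since $J\le1+s$, this is at most $Cq-qJ(1+s^2)$. □

It remains to bound the effect of the drift. Put $\beta=Hb(X,t)$ and $\beta^j=Hb(X^j,t)$, let $\bar\beta$ be the mean of the $\beta^j$, and set $D=\frac1N\sum_j(\beta^j-\bar\beta)\xi^{jT}$. The drift moves $e$ with velocity $\beta-\bar\beta$ and $P$ with velocity $D+D^T$. Thus

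$$\mathcal L_b\Psi\le4J|e|\,|\beta-\bar\beta|+2kJ\,|w^TDw|+CF\theta\,|\operatorname{tr}D|.\tag{A4}$$

Now let $q=n$. The Lipschitz condition gives $|\beta-\bar\beta|^2\le\ell^2(|e|^2+S)$ and $|\operatorname{tr}D|\le\ell S$. Splitting off the part $AP$ of $D$, we also have

$$2k|w^TDw|\le2\ell k|w|\,|Pw|+2k\ell_1|w|\sqrt S\sqrt{w^TPw}\le2\ell|e|^2+k^2w^TPw+\ell_1^2ms\,\frac{|e|^2}k .$$

By (A3),

$$\mathcal L_b\Psi\le k^2J\,w^TPw+C(\ell k+\ell_1^2m)\,\frac{1+s^2}k\,F .$$

Under (2.3), Lemma 2 absorbs both terms and gives $\mathcal L\Psi\le-(c/k)\Psi+Cn$. Ito's formula, stopping and Fatou's lemma now yield

$$E|e_t|^2\le E\Psi_t\le\Psi_0\exp(-ct/k)+Ckn .$$

Since $k\le C\sqrt{n/m}$, Theorem 1 follows. □

## Appendix II

**Proof of Theorem 2**

(a) Let $h=(\ell+\sqrt{r/n})^{-1}$ and $t\ge h$. Put $e=X_t-\hat X_t$, which we may assume to be square integrable. Fix a unit vector $v$ and $a>0$, and define on $[0,t]$

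$$\varphi(s)=(s-t+h)_+/h,\qquad X'_s=X_s+a\varphi(s)v .$$

Let $\Pi_s$ be the orthogonal projection onto the row space of $\mathsf K(Z_s,s)$, so that $\mathsf K\Pi=\mathsf K$. Set

$$\alpha_s=f^T(ff^T)^{-1}\big[a\dot\varphi(s)v+b(X_s,s)-b(X'_s,s)\big],\qquad \alpha'_s=-a\varphi(s)\Pi_sv .$$

Then $(X',Z)$ solves the same SDE as $(X,Z)$, with $B$ and $W$ replaced by $B+\int\alpha\,ds$ and $W+\int\alpha'ds$.

Both shifts vanish before time $t-h$, and

$$|\alpha_s|\le a(1/h+\ell)\le2a/h,\qquad |\alpha'_s|\le a|\Pi_sv| .$$

Let $\mathcal G$ be the Girsanov density under which the shifted processes are Brownian motions. Uniqueness in law gives $E[\mathcal G\,(v\cdot e+a)]=E[v\cdot e]$. Hence

$$a^2\le E(v\cdot e)^2\;E(\mathcal G-1)^2 .$$

The shifts are bounded by a constant multiple of $a$. The Ito isometry therefore gives

$$\limsup_{a\to0}a^{-2}E(\mathcal G-1)^2\le I_v:=\frac4h+E\int_{t-h}^t|\Pi_sv|^2ds .$$

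Thus $E(v\cdot e)^2\ge1/I_v$. Over an orthonormal basis, $\sum_vI_v\le4n/h+rh\le5n/h$. By the Cauchy-Schwarz inequality, $E|e|^2\ge n^2/\sum_vI_v\ge nh/5$.

(b) In the notation of Appendix I, the $\xi^j$ now solve a closed system driven by the $B^j$, and

$$\frac d{dt}ES\le2\ell\,ES-\frac\gamma N(ES)^2+n .$$

It follows that

$$\limsup_{t\to\infty}\gamma ES_t\le2\ell N+\sqrt{\gamma nN}\le\tfrac59\ell n .$$

The error satisfies

$$de=(\ell I-\gamma P)e\,dt+dB-\gamma P\,dW-\frac1N\sum_jdB^j .$$

Let $\Gamma_{s,t}$ be the propagator of $\ell I-\gamma P$. Given $W$ and the $B^j$, the covariance of $e_t$ is $\int_0^t\Gamma_{s,t}\Gamma_{s,t}^Tds$. Also, $|\Gamma|^2\ge n|\det\Gamma|^{2/n}$. Liouville's formula and Jensen's inequality give

$$E|e_t|^2\ge n\int_0^t\exp\Big(\frac2n\int_s^t(\ell n-\gamma ES_u)\,du\Big)ds .$$

The exponential growth rate is at least $8\ell/9$, which is $8L/9$ in the original time unit. □

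## Appendix III

**Proof of Theorem 3**

Put $\tau=\sqrt{(\log N)/n}$ and $\rho=\ell+\tau$. By the hypothesis, $\tau$ and $\rho\tau$ may be taken as small as needed.

Call a process attached to the particles *inherited* if, at a resampling, each new particle takes over its parent's value. Define inherited processes by

$$Q^j=|X^j-X|^2,\qquad d\Phi^j=(X^j-X)\cdot dW-\tfrac12Q^jdt,\qquad \Phi^j_0=0 .$$

Up to a term common to all particles, $\log w^j$ is the increment of $\Phi^j$ since the last resampling. Between resamplings, $dQ^j=\chi^jdt+dM_1^j$, where $M_1^j$ is a local martingale and

$$2n-2\ell Q^j\le\chi^j\le2\Lambda n+2\ell Q^j,\qquad d\langle M_1\rangle^j\le8\Lambda Q^jdt.\tag{A5}$$

*Selection within a family*

Fix a block $[t_0,t_0+\tau]$. Each particle present at $t_0$, after any resampling at that time, founds a *family* consisting of its descendants. Write $[y]_j$ for the unweighted mean of a quantity $y$ over the current members of the family of particle $j$.

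Define an inherited process $\Sigma^j$ that starts from zero at $t_0$ and is constant between resamplings. Just before each resampling in the block, it is increased by $\log(w^j/[w]_j)$.

*Lemma 3:* Let $M^j$ be an inherited process that vanishes at $t_0$ and is an Ito integral between resamplings. Let $\langle M\rangle^j$ be its inherited quadratic variation. There is a random variable $\eta\ge0$ with $E\eta\le1$ such that, for all particles and all times in the block,

$$M^j_t-\tfrac12\langle M\rangle^j_t\le\Sigma^j_t+2\log N+\eta .$$

*Proof:* Put $y^j=\exp(M^j-\frac12\langle M\rangle^j-\Sigma^j)$. Let $\mathcal Y$ be the sum, over the surviving families, of the family means of $y$. It starts at $N$ and is a nonnegative local martingale between resamplings.

At a resampling, condition on the past and on the families to which the draws belong. Each new member of a family $\mathcal F$ then descends from $i\in\mathcal F$ with probability $w^i/\sum_{\mathcal F}w$. Its expected value of $y$ is

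$$\sum_{i\in\mathcal F}\frac{w^i}{\sum_{\mathcal F}w}\cdot\frac{[w]_i}{w^i}\,y^i=\frac1{|\mathcal F|}\sum_{i\in\mathcal F}y^i ,$$

where $y^i$ is evaluated before $\Sigma^i$ is increased. A surviving family thus keeps its contribution in conditional mean, while an extinct family loses it. Hence $\mathcal Y$ is a nonnegative supermartingale.

By the maximal inequality, $\eta=\log(\sup\mathcal Y/N)$ exceeds $x$ with probability at most $\exp(-x)$. Finally, $y^j\le N\mathcal Y$. □

We need two more inherited processes on the block. Let $D^j$ be the squared distance between $X^j$ and the solution of $\dot x=b(x,t)$ started from its founder at $t_0$. Then

$$dD^j\le(2\ell D^j+\Lambda n)\,dt+dM_2^j,\qquad d\langle M_2\rangle^j\le4\Lambda D^jdt .$$

Let $\Theta^j$ start from zero and satisfy

$$d\Theta^j=dM_3^j-\tfrac12\big(Q^j-[Q]_j\big)dt,\qquad dM_3^j=\big(X^j-[X]_j\big)\cdot dW ,$$

where $[X]_j$ is the mean particle position in the family.

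Weights within a family are equal at $t_0$ and after each resampling. By Jensen's inequality, $\log(w^j/[w]_j)\le\log w^j-[\log w]_j$. Each increase of $\Sigma^j$ is therefore at most the corresponding increment of $\Theta^j$. Consequently $\Sigma^j\le\Theta^*$, where a star denotes the supremum over the block and over the members of the family concerned.

Put $dM_4^j=(X^j-X)\cdot dW$, and let $K>0$ be a constant to be fixed below. Apply Lemma 3 to the six processes

$$8\tau M_1,\quad -8\tau M_1,\quad -K\tau M_1,\quad \frac{M_2}{8\Lambda\tau},\quad 4M_3,\quad \delta M_4,$$

all started from zero at $t_0$. Let $\eta$ now be the sum of the six resulting variables, so that $E\eta\le6$. For each family, put

$$\mathcal B=\Theta^*+2\log N+\eta ,$$

which is almost surely finite. For each of the six processes $aM$, every member of the family satisfies

$$\operatorname{sgn}(a)\,M^j_t\le\frac{|a|}2\langle M\rangle^j_t+\frac{\mathcal B}{|a|}.\tag{A6}$$

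*Lemma 4:* Along any line of descent that survives the block, the quantity $\mathcal B$ of its family satisfies

$$\mathcal B\le C\Big(\rho\tau\int_{t_0}^{t_0+\tau}Q\,dt+n\tau^2+\eta\Big),$$

where $C$ depends only on $\Lambda$.

*Proof:* Let $Q_0$ be the founder's value of $Q$, and put $\Delta=|Q-Q_0|^*$. By (A5) and (A6),

$$\Delta\le2\Lambda n\tau+(2\ell\tau+32\Lambda\tau^2)(Q_0+\Delta)+\frac{\mathcal B}{8\tau}.$$

Since $\rho\tau$ is small,

$$\Delta\le C(n\tau+\rho\tau Q_0)+\frac{\mathcal B}{4\tau}.\tag{A7}$$

In the same way, $D^*\le\Lambda n\tau+(2\ell\tau+\frac14)D^*+8\Lambda\tau\mathcal B$, and so

$$D^*\le2\Lambda n\tau+16\Lambda\tau\mathcal B .$$

Within the family, $|X^j-[X]_j|^2\le4D^*$ and $|Q^j-[Q]_j|\le2\Delta$. Applying (A6) to $4M_3$ gives

$$\Theta^*\le8\tau D^*+\tfrac14\mathcal B+\tau\Delta\le C(n\tau^2+\rho\tau^2Q_0)+\big(\tfrac12+128\Lambda\tau^2\big)\mathcal B .$$

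Since $\log N=n\tau^2$ and $\tau$ is small, we obtain

$$\mathcal B\le C(n\tau^2+\rho\tau^2Q_0+\eta).\tag{A8}$$

Along a surviving line, $\tau Q_0\le\int Q\,dt+\tau\Delta$. By (A7) and (A8), this implies $\tau Q_0\le2\int Q\,dt+C(n\tau^2+\eta)$. Substitution in (A8) proves the lemma. □

*The lower bound*

We may assume $\delta<1/6$. Let $T\ge1/\tau$ be a multiple of $\tau$, and divide $[0,T]$ into blocks. Follow the ancestral line of any particle alive at $T$. Let $I=\int_0^TQ\,dt$ along this line, and let $\mathcal B_{\rm tot}$ be the sum of its values of $\mathcal B$ over the blocks.

By Lemma 4 and $n\tau^2\ge\log2$,

$$\mathcal B_{\rm tot}\le C_1\rho\tau I+\mathcal N,\qquad E\mathcal N\le C_1n\tau T.\tag{A9}$$

Here $\mathcal N$ is the same for all lines. The constant $C_1$ depends only on $\Lambda$, so we may now choose $K=C_1/\delta$.

Summing (A6) for $-K\tau M_1$ over the blocks and using (A5), we find that for all $t\le T$,

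$$Q_t\ge2nt-(2\ell+4\Lambda K\tau+\delta\rho)\,I-\frac{\mathcal N}{K\tau}.$$

Average this over $t\in[(1-\delta)T,T]$. The average of the left side is at most $I/(\delta T)\le\tau I/\delta$. For a suitable $C_\delta$, therefore,

$$\Gamma I\ge(1-\delta)nT-\frac{\mathcal N}{2K\tau},\qquad \Gamma:=(1+\delta)(\ell+C_\delta\tau).\tag{A10}$$

Next, sum (A6) for $\delta M_4$. If $C_1\rho\tau\le\delta^2/2$, then (A9) gives

$$\Phi_T\le-\frac{1-\delta}2\,I+\frac{\mathcal B_{\rm tot}}\delta\le-\frac{1-2\delta}2\,I+\frac{\mathcal N}\delta .$$

Inserting (A10) produces a bound common to all lines. Taking expectations, with $c_\delta$ so small that $2C_1\tau\Gamma\le\delta^2$, we get

$$-2E\max_j\Phi^j_T\ge\frac{(1-5\delta)nT}\Gamma\ge\frac{(1-6\delta)nT}{\ell+C_\delta\tau}.\tag{A11}$$

It remains to pass from individual lines to the weighted mean. Define a continuous process $\mathcal Z$ by $\mathcal Z_0=1$ and

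$$\mathcal Z_t=\mathcal Z_{t'}\cdot\frac1N\sum_j\exp\big(\Phi^j_t-\Phi^j_{t'}\big),$$

where $t'$ is the last resampling time, or zero. Ito's formula gives $d\mathcal Z=\mathcal Z(\hat X-X)\cdot dW$.

The process $\mathcal U=\mathcal Z\sum_jw^j\exp(-\Phi^j)$ starts at one, is constant between resamplings, and keeps its conditional mean at each resampling. Hence $E\mathcal U_T\le1$. Moreover,

$$\log\mathcal Z_T\le\log\mathcal U_T+\max_j\Phi^j_T\le\mathcal U_T-1+\max_j\Phi^j_T .$$

We may assume that $E\int_0^T|\hat X-X|^2dt$ is finite. It then equals $-2E\log\mathcal Z_T$, and so it is at least the right side of (A11). Letting $T\to\infty$ and renaming $6\delta$ as $\delta$ proves part (a).

*The upper bound*

Consider one period after a resampling, and shift its start to time zero. All particles begin at a common point. Let $e=|e|v$, with $|v|=1$, be the signal minus this point, and condition on $e$. Write $B_t$ and $B^j_t$ for the subsequent displacements of the signal and the particles. Put

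$$\Omega=\sup_{t\le\tau}|B_t|+\max_j\sup_{t\le\tau}|B^j_t|,\qquad y=\sqrt{n\tau}.$$

Gaussian concentration and $\log N\le n$ give $E\Omega^3\le Cy^3$.

Up to a common term, the logarithmic weights at time $\tau$ are $\phi_j=|e|g_j+R_j$, where

$$g_j=\int_0^\tau v\cdot B^j_t\,dt,\qquad R_j=\int_0^\tau B^j_t\cdot(B_t\,dt+dW_t)-\frac12\int_0^\tau|B^j_t|^2dt .$$

The $g_j$ are independent centred normal variables with variance $\tau^3/3$. Thus $E\max_jg_j\ge c\tau^{3/2}\sqrt{\log N}=c\tau^2y$. The exponential supermartingales of $\pm\int B^j\cdot dW$ give

$$E\max_j|R_j|\le\log(2N)+C\tau E\Omega^2\le C\log N=C\tau y^2 .$$

The entropy of the weights is at most $\log N$, so $\sum_jw^j\phi_j\ge\max_j\phi_j-\log N$. It follows that

$$|e|\,E\sum_jw^jg_j\ge c\tau^2y|e|-C\tau y^2.\tag{A12}$$

Write $v\cdot B^j_\tau=\frac3{2\tau}g_j+r_j$. The function

$$\psi(t)=E\big[r_j\,v\cdot B^j_t\big]=\frac{3t^2}{4\tau}-\frac t2$$

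satisfies $|\psi|\le\tau$ and $\int_0^\tau\psi\,dt=0$. Gaussian integration by parts in the direction $\psi v$ gives

$$E[r_jw^j]=E\Big[w^j(1-w^j)\int_0^\tau\psi\,v\cdot\big((B_t-B^j_t)\,dt+dW_t\big)\Big].$$

The term in $|e|$ has vanished because $\psi$ has zero integral. Hence

$$\Big|E\sum_jw^jr_j\Big|\le\tau^2E\Omega+\tau^{3/2}\le C\tau^2y .$$

Let $j^*$ be the particle drawn at time $\tau$. For small $\tau$, (A12) now gives

$$E\big[e\cdot B^{j^*}_\tau\big]\ge c\tau y|e|-Cy^2 .$$

The error at the start of the next period is $e'=e+d$, where $d=B_\tau-B^{j^*}_\tau$ and $|d|\le\Omega$. Taylor's formula gives

$$|e+d|^3\le|e|^3+3|e|\,e\cdot d+3(|e|+|d|)|d|^2 .$$

Taking expectations and using Young's inequality,

$$E|e'|^3\le|e|^3-c\tau y|e|^2+Cy^3/\tau .$$

Summing over periods shows that the long-run average of $E|e|^2$ is at most $Cy^2/\tau^2=Cn/\tau$. Within a period, $|X-\hat X|\le|e|+\Omega$. This proves part (b). □

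## Appendix IV

**Proof of Theorem 4**

Use the notation of Appendix I, and let $\mu,\nu$ denote the rescaled constants. Put $\kappa=\ell/\mu\ge1$. Since $N=2$, we have $k\asymp\sqrt q$, and the hypothesis says that $\kappa\ell k$ is small.

Let $\zeta=(z^1-z^2)/2$, $Z=|\zeta|^2$ and $\tilde e=z-\bar z$. The unobserved block of $G$ is $\zeta\xi^{1T}$, whose squared norm is $SZ$. The particles receive no individual noise in $z$, so (2.4) gives, pathwise,

$$\dot Z\le-2\mu Z+2\ell\sqrt{SZ}-SZ\le-2\mu Z-\tfrac12SZ+2\ell^2.\tag{A13}$$

After a deterministic time, therefore, $Z\le2\ell^2/\mu\le1$. We work from that time on. All moments are finite up to then: the spread is controlled by (A13) and the equation for $S$, and the estimates below hold with larger constants for any bounded $Z$.

In (A4), we now have

$$|\beta-\bar\beta|\le\ell\big(|\tilde e|+\sqrt{|e|^2+S+1}\big),\qquad |\operatorname{tr}D|\le\ell(S+1),$$

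$$2k|w^TDw|\le k^2w^TPw+\ell^2(S+1)|e|^2/k^2 .$$

The only new type of term is

$$4\ell J|e||\tilde e|\le\frac{J^2|e|^2}{64k}+256k\ell^2|\tilde e|^2 .$$

Lemma 2 and (A3) thus give

$$\mathcal L\Psi\le-\frac{c_1}k\Psi+Cq+Ck\ell^2|\tilde e|^2,\tag{A14}$$

with $c_1>0$ depending only on $\Lambda$ and $\gamma$.

The hidden error satisfies

$$d\tilde e=\Big(b_z(X,t)-\tfrac12\sum_jb_z(X^j,t)\Big)dt-\gamma\,\zeta\xi^{1T}(e\,dt+dW)+f_z\,dB .$$

Add and subtract $b_z(u,\bar z,t)$ and use (2.4). This gives

$$\mathcal L|\tilde e|^2\le-\mu|\tilde e|^2+\frac{\ell^2}\mu\big(|e|^2+S+Z\big)+2\gamma\sqrt{SZ}\,|e||\tilde e|+\gamma^2SZ+\nu^2 .$$

Put $\alpha=\mu/(4\ell^2)$, so that $\alpha Z\le\frac12$. The cross term is at most

$$\tfrac\alpha2SZ|\tilde e|^2+8\gamma^2\kappa^2\mu|e|^2 .$$

By (A13), its first part is cancelled when we pass to $\Upsilon=\exp(\alpha Z)\,|\tilde e|^2$. Since also $Z\le2\kappa^2\mu$, we obtain

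$$\mathcal L\Upsilon\le-\frac\mu2\Upsilon+C_2\kappa^2\mu\Psi+2\nu^2.\tag{A15}$$

Let $\omega=2C_2\kappa^2\mu k/c_1$. Since $\kappa\ell k$ is small, (A14) and (A15) combine to give

$$\mathcal L(\Upsilon+\omega\Psi)\le-\frac\mu4(\Upsilon+\omega\Psi)+C\omega q+2\nu^2 .$$

Hence

$$\limsup_{t\to\infty}E|\tilde e_t|^2\le C\big(\kappa^2kq+\nu^2/\mu\big).$$

By (A14), the same bound holds for $E\Psi_t\ge E|e_t|^2$. Restoring the original units proves Theorem 4. □
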